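# A Short Proof that Checking Robustness of Counterfactual Explanations is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding whether a bounded change to the parameters of a neural network can alter its decision on a given input. Marzari, Leofante, Cicalese and Farinelli showed that this problem is NP-complete, using a reduction from 3-SAT with six kinds of gadgets. We give a reduction from Independent Set that consists of three equations. It rests on one observation: however the parameters are shifted, the active neurons of the second hidden layer form an independent set. No discretization, rounding or error estimate is needed. The reduction works for every shift radius, on fully connected networks in which every weight and bias may move, and it uses two hidden layers, which is optimal unless P = NP. We also prove membership in NP with certificates of explicitly bounded size.

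## 1 Introduction

Counterfactual explanations (CFXs) are a standard tool of Explainable AI [1]. They account for an unfavorable decision by exhibiting a similar input that would have been accepted. An applicant who is refused a loan, for instance, may be told that a somewhat higher income would have sufficed. Such advice is useful only if it is still correct when the applicant returns, by which time the model may have been retrained.

*Plausible Model Shifts* (PMS) describe this situation by letting the parameters of the model move by at most a given amount $\delta$ [2, 3]. Marzari et al. [4] showed that deciding whether such a shift can change a decision is NP-complete, and this result motivates their probabilistic approach to certification. Their reduction simulates a Boolean formula with gates whose own weights are uncertain. It must therefore generate truth values, force them to be discrete, and follow the errors of the gates through the network.

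In this paper, we show that all three tasks can be avoided. After discussing earlier work in §2 and fixing the model in §3, we give the complete proof in §4. We assign a nonnegative number to each vertex of a graph, and let the vertex fire only if its number exceeds the sum of those of its neighbors. Two adjacent vertices cannot both fire, since each would need a larger number than the other. The same section derives the hardness of certifying a CFX and shows that one hidden layer would not suffice.

## 2 Related Work

The hardness of verifying a fixed ReLU network over a set of inputs goes back to Katz et al. [5]; see also Sälzer and Lange [6]. It holds even with one hidden layer and one output [7]. Soltanalian [8] gives compact encodings of 3-SAT and Max-Cut in that setting, both of which round fractional inputs to Boolean ones. In our problem the input is fixed and the parameters vary.

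For uncertain parameters, Kosheleva et al. [9] proved that computing the range of a product of three interval matrices is NP-hard. Their problem has no activation functions and does not require the intervals to have a common width. Wurm [10] proves $\exists\mathbb R$-completeness for a verification problem that quantifies over a set of parameter vectors, so short rational witnesses cannot be taken for granted in parameter space. Our membership proof relies on this set being a full box, in which each edge varies independently.

The theorem we reprove is Theorem 1 of [4]. The hardness result also appears in the extended version [11] and in the survey [12]. The proof in [4] builds on the reduction of Katz et al. It uses generating, discretizer, negation, clause, conjunction and end gadgets, analyzed in five lemmas, and it requires $\delta<2/25$. Its membership argument takes two parameter vectors as the certificate, without discussing their bit length.

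We borrow three ideas. First, as in [4], the intended value of a weight is the upper end of its interval. Second, Jordan and Dimakis [13] encoded independent sets by the active neurons of a layer with one neuron per vertex, in their hardness proof for Lipschitz constants. Theirs is the construction closest to ours, although it has exact weights and uses a clipping layer and tuned thresholds. Third, for membership we eliminate the weights in the manner of Oettli and Prager [14], as is done in the mixed-integer encodings of interval neural networks [15, 3], and then guess an activation pattern as usual. Our contribution is the resulting proof, in which the intervals need no analysis beyond the sign of the perturbation.

## 3 Background

**Neural classifiers.** A feed-forward network is a directed acyclic graph with a separate parameter $\theta_{uv}$ on each edge $u\to v$. Its source nodes hold the coordinates of the input $x$ and the constant $1$. The edges leaving the constant are the biases. Every other node $v$ is a neuron and computes

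$$z_v=\sum_{u\to v}\theta_{uv}a_u,\qquad a_v=f_v(z_v),$$

where $a_u$ denotes the value of node $u$. The classifier is $\mathcal M_\theta(x)=a_{\rm out}$, the value of a designated output neuron. We call $z_{\rm out}$ the *score*, and we say that $x$ is *accepted* if $\mathcal M_\theta(x)\ge\frac12$.

All numbers in an instance are rationals written in binary. The reduction of [4] uses the activation $\mathrm{ReLU}(z)=\max\{0,z\}$. We allow the $f_v$ to come from any fixed finite family of continuous piecewise linear functions, each with finitely many pieces and rational coefficients. The family contains ReLU and the function $\mathrm{clip}(z)=\min\{1,\mathrm{ReLU}(z)\}$, which serves only to keep the output in $[0,1]$. Other output functions, including the sigmoid, are discussed after the proof.

**Robustness to model shifts.** We write $\Delta_\delta$ for the set of PMS of radius $\delta>0$.

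**Definition 1** ([4]). A *realization* of $\Delta_\delta$ for $\mathcal M_\theta$ is a classifier $\mathcal M_{\theta'}$ with the same architecture and with real parameters satisfying $\|\theta'-\theta\|_\infty\le\delta$.

**Definition 2** ([1, 3]). A *CFX* for an input rejected by $\mathcal M_\theta$ is a nearest accepted point $x'$ of the input space. It is *$\Delta_\delta$-robust* if every realization accepts it.

**Standard results.** We use two facts without proof.

- Independent Set is NP-complete [16]: given a simple graph $G$ and an integer $k$ with $1\le k\le |V(G)|$, decide whether $G$ has $k$ pairwise nonadjacent vertices.
- Rational linear programs can be solved in polynomial time, including the detection of infeasibility and unboundedness [17].

## 4 Two Hidden Layers Make Robustness Hard

A CFX fails to be robust exactly when two realizations disagree on it. Marzari et al. formalize this question as follows.

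> **Distinct-Realizations Problem (DRP)**
>
> **Input:** a network $\mathcal M_\theta$, a radius $\delta>0$, a point $x$ and a threshold $\tau$.
>
> **Output:** yes if and only if $\Delta_\delta$ has realizations with $\mathcal M_{\theta_1}(x)<\tau\le\mathcal M_{\theta_2}(x)$.

**Theorem 1.** *DRP is NP-complete. For every fixed rational $\delta>0$, it is NP-hard already for $\tau=\frac12$ and fully connected networks with one input and two hidden ReLU layers.*

*Proof.* **Membership in NP.** Suppose the values $a_u$ entering a neuron $v$ are given. As the parameters on its incoming edges vary, $z_v$ ranges over exactly the interval with center $\sum_{u\to v}\theta_{uv}a_u$ and radius $\delta\sum_{u\to v}|a_u|$. Different neurons have different incoming edges, so these choices can be made one neuron at a time, in topological order. Hence numbers $(z_v,a_v)_v$ are the values computed on $x$ by some realization if and only if, for every neuron $v$,

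$$a_v=f_v(z_v),\qquad \Big|z_v-\sum_{u\to v}\theta_{uv}a_u\Big|\le\delta\sum_{u\to v}|a_u|. \tag{1}$$

Cut the real line at finitely many rational points into closed intervals on which $f_v$ is affine and does not change sign. For ReLU these are the two half-lines. A *pattern* confines each $z_v$ to one such interval. Under a pattern, both $a_v$ and $|a_v|$ are affine in $z_v$, and the source values are constants. Thus (1) becomes a rational linear system of polynomial size.

The certificate is a pair of patterns, which takes a constant number of bits per neuron. By linear programming, we check that $\inf a_{\rm out}<\tau$ over the first system, and that the second has a solution with $a_{\rm out}\ge\tau$.

**The reduction.** Let $(G,k)$ be an instance of Independent Set, with vertex set $V$ and neighborhoods $N(v)$. Take $x=1/\delta$ and $\tau=\frac12$. Consider the network with hidden layers $(y_v)_{v\in V}$ and $(h_v)_{v\in V}$, score $s$ and output $\mathrm{clip}(s)$, where

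$$y_v=\mathrm{ReLU}(\delta x),\qquad h_v=\mathrm{ReLU}\Big(y_v-\sum_{u\in N(v)}y_u\Big),\qquad s=\sum_{v\in V}h_v-k+\tfrac12. \tag{2}$$

We regard it as fully connected, with every weight and bias not shown equal to $0$. Let $\bar\theta$ be its parameter vector. The classifier of our instance is $\mathcal M_\theta$, where $\theta$ is obtained by subtracting $\delta$ from every coordinate of $\bar\theta$. It can be written down in polynomial time.

The realizations are then exactly the networks obtained from (2) by *lowering each parameter by an amount in $[0,2\delta]$*. A realization accepts $x$ if and only if its score is at least $\frac12$.

**An independent set of size $k$ gives a yes-instance.** Let $I$ be any independent set. In (2), lower the weight from $x$ to $y_v$ from $\delta$ to $0$ for each $v\notin I$, and change nothing else. Then $y$ is the indicator vector of $I$. Since $I$ is independent, so is $h$. Hence

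$$s=|I|-k+\tfrac12.$$

The choice $I=\emptyset$ gives a realization that rejects $x$, and a set with $|I|=k$ gives one that accepts it.

**A yes-instance gives an independent set of size $k$.** Take any realization, and let $y_v,h_v,s$ be its values. Every edge leaves a node of nonnegative value. So raising the parameters of one neuron back to those in (2), with its inputs held fixed, cannot decrease its value. This gives

$$0\le y_v\le1,\qquad 0\le h_v\le\mathrm{ReLU}\Big(y_v-\sum_{u\in N(v)}y_u\Big)\le 1,\qquad s\le\sum_{v\in V}h_v-k+\tfrac12.$$

Let $I=\{v:h_v>0\}$. If $v\in I$, then $y_v>y_u$ for every neighbor $u$ of $v$. Therefore no two vertices of $I$ are adjacent. Since each $h_v\le1$, we also have

$$s\le|I|-k+\tfrac12.$$

If the realization accepts $x$, then $s\ge\frac12$, and so $|I|\ge k$. ∎

Writing $\alpha(G)$ for the largest size of an independent set, we have shown that the largest score of a realization is exactly

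$$\alpha(G)-k+\tfrac12. \tag{3}$$

In particular, all scores are at most $-\frac12$ in a no-instance. In a yes-instance, a score of at most $-\frac12$ and a score of at least $\frac12$ both occur. The same reduction therefore works when the output function is the identity, ReLU or the sigmoid. For a sigmoid output and $\tau=\frac12$, membership in NP follows by applying the argument above to the score, with threshold $0$.

The reduction also applies if biases are not subject to shifts, or if the edges of weight $0$ in (2) are absent. We then hold those parameters at their values in (2), which is harmless because our witnesses lower only first-layer weights.

We next return to explanations, and recover the two consequences drawn in [4].

**Corollary 2.** *Deciding whether a CFX is not $\Delta_\delta$-robust is NP-complete. Computing the fraction, by volume, of the realizations that accept it is NP-hard under Turing reductions.*

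*Proof.* A CFX is accepted by $\mathcal M_\theta$, so non-robustness is a special case of DRP and lies in NP.

For hardness, start from the classifier $\mathcal M_\theta$ of Theorem 1. Its first-layer weights are $0$ and its hidden biases are $-\delta$. Thus all its hidden neurons vanish, and its score is $\frac12-k-\delta$. Negate its output weights and replace its output bias $b$ by $\frac12-b$. This reflection maps the old realizations onto the new ones and turns each score $s$ into $\frac12-s$. The new classifier has score $k+\delta$, so it accepts the input $1/\delta$. By (3), the least score of a realization is $k-\alpha(G)$. Hence some realization rejects this input if and only if $\alpha(G)\ge k$.

To make the input a CFX, add a binary feature joined to the output by an edge of weight $-(k+\delta)$, and take the input space $\{1/\delta\}\times\{0,1\}$. The point $(1/\delta,1)$ has score $0$ and is rejected. Its CFX is $(1/\delta,0)$, at which the new edge has no effect in any realization.

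Finally, the output is continuous in the parameters, so the rejecting realizations form a relatively open subset of the parameter box. This subset has positive volume whenever it is nonempty. The accepting fraction therefore equals $1$ exactly when the CFX is robust. ∎

The depth in Theorem 1 cannot be reduced unless P = NP.

**Proposition 3.** *DRP is solvable in polynomial time for layered networks with one hidden ReLU layer and a nondecreasing output activation.*

*Proof.* By (1), the value $a_v$ of each hidden neuron ranges over a closed interval that is computable from $x$, $\theta$ and $\delta$. Its contribution to the score is the product of $a_v$ and an independently varying output weight. The extreme contributions are therefore among the four products of endpoints. Different contributions, and the output bias, depend on disjoint sets of parameters. Adding their minima gives the least score $s_-$, and adding their maxima gives the greatest score $s_+$. The answer is yes exactly when $f_{\rm out}(s_-)<\tau\le f_{\rm out}(s_+)$. ∎

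## 5 Conclusions

We gave a short proof of the NP-completeness theorem of Marzari et al. The three equations in (2) replace the simulation of a Boolean formula, and the size of the shift plays no role in their analysis. An independent set can be read off every realization, so values never have to be discretized or rounded. We worked throughout with the box of realizations defined in [4]. It would be interesting to classify the problem when the box is replaced by a Euclidean ball. In that case the neurons share a single budget, and the linear description (1) no longer applies.
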